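\documentclass[a4paper]{jpconf}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\RE}{\mathrm{Re}\,}
\newcommand{\IM}{\mathrm{Im}\,}
\begin{document}

\title{Logarithmic Growth of the Capacity of the Nondispersive Nonlinear Fiber Channel with Band-Limited Input, Noise and Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time channel given by the stochastic nonlinear Schr\"odinger equation with zero dispersion and distributed additive noise. The input signal, the amplifier noise and the detector have arbitrary fixed bandwidths, the detector adds thermal noise, and there are no in-line filters. We prove that the capacity is of order $\log P$ as the input power $P$ tends to infinity, so this channel has no nonlinear Shannon limit. For equal input and detector bandwidths the pre-logarithmic factor lies between $1/16$ and $1/2$. The signal itself is scrambled, but flat points of its envelope produce bursts of amplified noise whose positions the detector can measure. With the same detector, amplitude and phase modulation of fixed nonoverlapping truncated Gaussian pulses gives a rate of at most $O(\log\log P)$. The proofs rest on a nonperturbative bound for the two-time correlator of the output signal.
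\end{abstract}

%===================================
\section{Introduction}

A basic question about an optical fiber is whether a larger input power can always buy more information when the bandwidths are fixed. The rates of conventional schemes pass through a maximum, called the nonlinear Shannon limit \cite{MS,SF}. The capacity is much harder to estimate, because the Kerr nonlinearity mixes the signal with the noise and carries it out of the detector band. We settle the question for the nondispersive fiber with filtering at its ends.

The field $\psi(z,t)$, $0\le z\le L$, obeys the nonlinear Schr\"odinger equation (NLSE) with zero dispersion,
\begin{equation}\label{nlse}
\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad \psi(0,t)=X(t),
\end{equation}
where $\eta$ is a circularly symmetric Gaussian noise of bandwidth $W'$:
\begin{equation}\label{noise}
\langle\eta(z,t)\bar\eta(z',t')\rangle=\frac{QW'}{2\pi}\,\delta(z-z')\rho(t-t'),\qquad \rho(t)=\frac{\sin(W't/2)}{W't/2}.
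\end{equation}
Consider a time frame of duration $T$ and put $\omega_j=2\pi j/T$. The input $X$ is a random trigonometric polynomial with frequencies $|\omega_j|\le W/2$ and average power $T^{-1}\langle\int_T|X|^2dt\rangle\le P$. The detector has bandwidth $W_a$ and returns
\begin{equation}\label{det}
Y_j=\frac1{\sqrt T}\int_T\psi(L,t)e^{-i\omega_jt}dt+\nu_j,\qquad |\omega_j|\le W_a/2 .
\end{equation}
The $\nu_j$ are circular Gaussian variables of variance $N_0$, and $X$, $\eta$ and the $\nu_j$ are independent. We denote by $\mathcal C_-(P)$ and $\mathcal C_+(P)$ the lower and upper limits of $T^{-1}\sup\mathcal I(X;Y)$ as $T\to\infty$, where $\mathcal I$ is the mutual information and the supremum is over input distributions.

Several approaches to Eq.~(\ref{nlse}) are known. The statistics of one time sample are explicit \cite{Mecozzi}, and the per-sample capacity grows as $\frac12\log P$ \cite{Turitsyn,YK}. A sampling receiver, however, has infinite bandwidth, and Wei and Plant \cite{WP} stressed that the question remained open for band-limited channels. The bounds \cite{KYK,SY} for split-step models do not include the loss of signal through the detector filter either. Reznichenko, Terekhov and coauthors introduced pulse and detector models and found $\log\log P$ growth in an intermediate power range \cite{RCST}. Our starting point is Ref.~\cite{RT}, where the correlators are calculated for an averaging detector with $W\ll W_a\ll W'$, including the first dispersion correction. These calculations are perturbative in the noise and assume that the detector passes the noiseless output, so they do not reach $P\to\infty$.

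The closest result is due to Kramer \cite{Kramer}. He replaced Eq.~(\ref{nlse}) by a solvable model in which the noises at different times remain jointly Wiener after rotation by the nonlinear phase. For that model he showed that the received power grows at most as $\sqrt P$, and hence the capacity at most as $\frac12\log P$ per detector mode. To our knowledge, no unbounded lower bound at fixed bandwidths has been published for either model.

\begin{theorem}\label{T1}
Fix $\gamma\ne0$ and positive $L,Q,N_0,W,W_a,W'$. For the channel (\ref{nlse})--(\ref{det}), as $P\to\infty$,
\[
\Big(\frac1{16}-o(1)\Big)\frac{\min(W,W_a)}{2\pi}\log P\le \mathcal C_-(P)\le \mathcal C_+(P)\le\Big(\frac12+o(1)\Big)\frac{W_a}{2\pi}\log P .
\]
\end{theorem}

The signals of Ref.~\cite{RT}, with the overlap of pulses removed, do not attain this growth.

\begin{theorem}\label{T2}
In the same channel, replace the band-limited inputs by $X(t)=\sum_kC_kg_0(t-kT_0)$, where $g_0$ is a fixed centered real Gaussian truncated to $|t|<T_0/2$ and the frame consists of whole slots of fixed duration $T_0$. Let the complex coefficients $C_k$ have any joint distribution obeying the power constraint. Then, as $P\to\infty$,
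\[
\limsup_{T\to\infty}T^{-1}\sup\mathcal I(X;Y)\le 7\,\frac{W_a}{2\pi}\log\log P+O(1).
\]
\end{theorem}

Our main result is the lower bound in Theorem \ref{T1}. Firstly, we encode the data in the positions of quartic minima of the input intensity (Sec.~\ref{SecIn}). Secondly, we bound the output correlator (Sec.~\ref{SecCor}). It follows that the sloping parts of the envelope send only a power of $\log P$ into the detector, while each minimum produces a noise burst of amplitude at least $P^{1/8-o(1)}$ with high probability (Sec.~\ref{SecFil}). Finally, we locate the bursts (Sec.~\ref{SecRec}) and estimate the mutual information (Sec.~\ref{SecInf}).

By complex conjugation if necessary, and by rescaling $z$ and $\psi$, we write Eq.~(\ref{nlse}) as
\begin{equation}\label{sde}
d\psi=i|\psi|^2\psi\,dz+dB(z,t),\qquad dB(z,t)\,d\bar B(z,t')=\rho(t-t')\,dz .
\end{equation}
We keep the letters $L$, $P$, $N_0$ for the rescaled quantities. Since $d|\psi|^2=2\RE(\bar\psi\,dB)+dz$, the process $|\psi|$ has the law of $|X+B|$ for each $t$. Thus the solution is global, and
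\begin{equation}\label{tail}
\Pr\Big\{\sup_{z'\le z}\big||\psi(z',t)|-|X(t)|\big|\ge b\Big\}\le4e^{-b^2/2z}.
\end{equation}
We use a jointly measurable version of $\psi$. Constants in $O$, $\lesssim$ and $\asymp$ do not depend on the power, the transmitted data or the large frame duration. A quantity is called \emph{negligible} if it decays faster than every power of the large amplitude under consideration. Until Sec.~\ref{SecInf} all averages are conditional on the input.

%===================================
\section{Input signal model}\label{SecIn}

Fix $0<\varepsilon<1/20$. Let $N$ be the largest even integer such that
\begin{equation}\label{slot}
T/N\ge4\pi(1+2\varepsilon)/\min(W,W_a).
\end{equation}
For the lower bound we take $T/N$ as the unit of time. Both bands then contain $|\omega|\le2\pi(1+2\varepsilon)$, and the frame consists of the slots $J_k=[k-\frac12,k+\frac12]$, $1\le k\le N$. The data are independent points $t_k$, uniformly distributed on $[k-\delta,k+\delta]$, where $\delta>0$ is a small constant. We set $t_{k+N}=t_k+N$.

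Choose a Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is even, nonnegative and supported in $[-\pi\varepsilon,\pi\varepsilon]$. Then $\chi\ge1/2$ on $[-1,1]$. Put
\[
\phi(t)=\chi(t)\frac{\sin\pi t}{\pi t},\qquad p(t)=\sin\pi t+\sum_{j\in\mathbb Z}\xi_j\phi(t-j).
\]
The matrix $\phi(t_k-j)$ differs from the identity by $O(\delta)$ as an operator on $\ell^\infty$. Hence the equations $p(t_k)=0$ have a unique bounded solution $\xi$, which is real, $N$-periodic and $O(\delta)$. The function $p$ has period $N$ and frequencies $|\omega|\le\pi(1+\varepsilon)$, and it differs from $\sin\pi t$ by $O(\delta)$ in $C^2$. In particular, it has exactly one critical point $e_k$ between $t_k$ and $t_{k+1}$, and
\begin{equation}\label{pshape}
|p(t)|\asymp|t-t_k|\ \text{ on }J_k,\qquad |p'(t)|\asymp|t-e_k|\ \text{ on }[t_k,t_{k+1}].
\end{equation}

We transmit a signal with intensity
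\begin{equation}\label{input}
|X(t)|^2=A^2\big(1+p(t)^4\big),\qquad A^2=P/3 .
\end{equation}
By the Fej\'er--Riesz theorem, a positive trigonometric polynomial of degree $n$ is the squared modulus of one with harmonics $0,\dots,n$. We take the minimum-phase factor and center its spectrum. The resulting $X$ has frequencies $|\omega|\le2\pi(1+\varepsilon)+2\pi/N$ and satisfies $|X|^2\le P$. It is therefore admissible for large $N$.

%===================================
\section{Output signal correlator}\label{SecCor}

\subsection{Two-point equation}
Let $\psi,\psi'$ solve Eq.~(\ref{sde}) with initial values $x,x'$ and with $dB\,d\bar B'=c\,dz$, where $-1\le c\le1$. We write
\[
I=|\psi|^2,\quad I'=|\psi'|^2,\quad S=I+I',\quad D=I-I',\quad Z=\psi\bar\psi',\quad\theta=\arg Z .
\]
With $\partial=\partial/\partial\psi$ and $\partial'=\partial/\partial\psi'$, the generator of the pair is $\mathcal L=\mathcal A+\mathcal D$, where
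\[
\mathcal A=iI(\psi\partial-\bar\psi\bar\partial)+iI'(\psi'\partial'-\bar\psi'\bar\partial'),\qquad
\mathcal D=\partial\bar\partial+\partial'\bar\partial'+c(\partial\bar\partial'+\bar\partial\partial').
\]
The correlator is $f^c_z(x,x')=\langle Z(z)\rangle$. It is invariant under a common rotation of $x$ and $x'$.

\begin{proposition}\label{P1}
Let $a=\max(|x|,|x'|,3)$ and $\Delta=\big||x|-|x'|\big|$. If $|c|\le1-a^{-5}$, then
\[
|f^c_L(x,x')|\lesssim\frac{a\log^6a}{(1+\Delta)^3}.
\]
\end{proposition}
For bounded $a$ this is trivial, whatever the value of $c$. We assume that $a$ is large and treat the cases $\Delta\ge\log a$ and $\Delta<\log a$ separately.

\subsection{Different amplitudes}
\begin{lemma}\label{Lfar}
If $\Delta\ge\log a$, then $|f^c_L(x,x')|\lesssim a/\Delta^3$ for all $c$.
\end{lemma}
\pf Put $s=L-z$, $\lambda=a^{2/3}$, $d=a\Delta$ and $\alpha=\lambda/d<1$. Stop the process when either modulus has moved by $\Delta/4$. By (\ref{tail}), stopping before $L$ has negligible probability. Until then $S\asymp a^2$ and $|D|\asymp d$.

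By a \emph{term} we mean a function
\[
M=s^jD^{-k}U\mathcal E,\qquad \mathcal E=\exp(isD-s^3S/3),
\]
where $j,k\ge0$ are integers and $U$ is a monomial of degree $n$ in $\psi,\bar\psi,\psi',\bar\psi'$ that is invariant under common rotations. Then $\mathcal AU=imDU$ for an integer $m$. Define the weight $[M]=a^n\lambda^{-j}d^{-k}$. Direct differentiation gives
\begin{equation}\label{termid}
(\partial_z+\mathcal L)M=i(m-1)DM-\frac js M+cs^2(Z+\bar Z)M+\mathrm{Rem}(M).
\end{equation}
Here $\mathrm{Rem}(M)$ is what remains of $\mathcal DM$ after removing the product of two first derivatives of $isD$, which equals $-s^2(S-2c\,\RE Z)M$. A derivative of $isD$ multiplies the weight by $a/\lambda$, and any other derivative multiplies it by at most $a/d$. Also $\mathcal DD=0$. Thus $\mathrm{Rem}(M)$ is a finite combination, with bounded coefficients, of terms having weight at most $\lambda\alpha[M]$ and at least $j$ powers of $s$.

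Let $\mathcal J[M]=\langle\int M\,dz\rangle$, with the integral running up to $L$ or the stopping point. By It\^o's formula, $\mathcal J[(\partial_z+\mathcal L)M]$ is the mean boundary value of $M$ at $s=0$ on unstopped paths, up to a negligible error. This value is $O([M])$ for $j=0$ and zero otherwise. We claim that for every integer $l\ge0$ and every term,
\begin{equation}\label{induct}
|\mathcal J[M]|\lesssim\lambda^{-1}[M]\,\alpha^{\min(l,j+1)},
\end{equation}
with a constant depending on $l,j,k,n$. For $l=0$ this follows from the decay of $\mathcal E$. Assume it for $l$.

If $m\ne1$, apply (\ref{termid}) to $M/D$ and solve for $\mathcal J[M]$. The boundary contribution occurs only for $j=0$ and is $O(\lambda^{-1}[M]\alpha)$. All other terms have weight at most $\alpha[M]$ and at least $\max(j-1,0)$ powers of $s$. This gives (\ref{induct}) for $l+1$.

If $m=1$, apply (\ref{termid}) to $sM$. Up to a negligible error,
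\[
(j+1)\mathcal J[M]=\mathcal J[cs^3(Z+\bar Z)M]+\mathcal J[\mathrm{Rem}(sM)].
\]
The first part consists of terms of weight $[M]$ with $m=0,2$, which were just estimated. The terms of the second part have weight at most $\alpha[M]$. This completes the induction.

Taking $l=j+1$ gives $|\mathcal J[M]|\lesssim a^nd^{-j-k-1}$. Finally, $f^c_L=\mathcal J[(\partial_z+\mathcal L)(Z\mathcal E)]$ up to a negligible error. Each term in this expression has $n=0$, or $n=2$ and $j\ge1$, or $n=4$ and $j\ge2$. Since $d\le a^2$, their sum is $O(a^4/d^3)=O(a/\Delta^3)$.\epf

\subsection{Close amplitudes}
Let $\Psi_n(x)$ be the component of $\psi(z)$ in the $n$th Wiener chaos of $B$. Mehler's formula \cite{Janson} gives $f^c_z(x,x')=\sum_nc^n\langle\Psi_n(x)\bar\Psi_n(x')\rangle$. Therefore $f^c_z(x,x)$ is nonnegative and nondecreasing in $c\in[0,1]$, and
\begin{equation}\label{pos}
|f^c_z(x,x')|^2\le f^{|c|}_z(|x|,|x|)\,f_z^{|c|}(|x'|,|x'|).
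\end{equation}
For $\Delta<\log a$ both moduli exceed $a/2$. To finish the proof of Proposition \ref{P1} it is thus enough to show that
\begin{equation}\label{near}
f^c_L(A,A)\lesssim A\log^3A\qquad\text{for large $A$ and }c=1-A^{-6}.
\end{equation}
In the rest of this section $c$ has this value and is omitted from the notation. We now put $\lambda=(A^2/2)^{1/3}$ and define
\[
\Lambda_z=\{r:|r-A|\le\sqrt A\,(L-z)\},\qquad q(z)=\sup_{r\in\Lambda_z}f_z(r,r),\qquad h(z)=2A^2\Big(1+\frac{\lambda z}{\log^2A}\Big)^{-3/2}.
\]
By (\ref{pos}), $|f_z(x,x')|\le q(z)$ when both moduli lie in $\Lambda_z$. We shall prove $q\le h$, which gives (\ref{near}) at $z=L$. There are three steps: equal initial values separate quickly, a fixed fraction of their distribution then acquires a uniform relative phase, and this fraction contributes little to the correlator.

The separation is the instability caused by shear and noise, whose two-thirds scaling is known from the theory of Lyapunov exponents \cite{PW,BG,CE}. We need a bound at finite distance and prove it directly. Put
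\[
u=D/\lambda,\qquad w=u+\theta,\qquad\Omega=\theta^2+w^2 .
\]

\begin{lemma}\label{Lsep}
There are constants $\delta_0\in(0,1)$ and $C_1$ such that, for large $A$ and $\psi(0)=\psi'(0)\in\Lambda_0$, the first point $\tau$ at which $\Omega=\delta_0^2$ satisfies $\Pr\{\tau\le z_0\}\ge1/2$, where $z_0=C_1\lambda^{-1}\log A$.
\end{lemma}
\pf Stop also when either modulus differs from $A$ by $A^{2/3}$. Put $n=(S-2c\,\RE Z)/\lambda^3$. The process $u$ is a martingale with quadratic variation $2n\lambda\,dz$. The process $\theta$ has drift $u\lambda\,dz$ and quadratic variation $n\lambda^3dz/(2II')=o(1)n\lambda\,dz$. Hence, on functions of $(\theta,u)$,
\[
\lambda^{-1}\mathcal L=u\partial_\theta+n\big(\partial_u^2+o(1)\partial_u\partial_\theta+o(1)\partial_\theta^2\big).
\]
The identity $S-2c\,\RE Z=(|\psi|-|\psi'|)^2+2|Z|(1-c\cos\theta)$ shows that, for $\Omega\le\delta_0^2$,
\[
n=2\theta^2+n_0+O\big((\delta_0^2+o(1))\Omega\big),\qquad n_0=(4+o(1))A^{-6}.
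\]

Let $\mathcal L_0=u\partial_\theta+2\theta^2\partial_u^2$ and $\sigma=(w^2-\theta^2)^2/\Omega^2$. Both $\sigma$ and $\mathcal L_0\sigma$ are smooth and homogeneous of degree zero away from the origin, and $\mathcal L_0\sigma=4$ where $\sigma=0$. We can therefore fix a small $\kappa>0$ for which $2\sigma+\kappa\mathcal L_0\sigma$ has a positive minimum. With a large constant $C_0$, put
\[
\Omega_0=C_0A^{-6},\qquad\vartheta=\frac{\Omega}{\Omega+\Omega_0},\qquad V=\log(\Omega+\Omega_0)+\kappa\vartheta^2\sigma .
\]
The function $V$ is smooth. Since $\mathcal L_0\Omega=2\Omega$, we find
\[
\mathcal L_0\log(\Omega+\Omega_0)=2\vartheta(1-\vartheta)+2\vartheta^2\sigma,\qquad
\mathcal L_0(\vartheta^2\sigma)=\vartheta^2\mathcal L_0\sigma+O\big(\vartheta(1-\vartheta)\big).
\]
Thus $\mathcal L_0V\ge c_1\vartheta$ for some $c_1>0$, provided $\kappa$ is small. Moreover, $|\nabla^2V|\lesssim(\Omega+\Omega_0)^{-1}$, and $\partial_u^2V\ge1/\Omega_0$ when $\vartheta\le\vartheta_0$, for a small $\vartheta_0>0$. These constants do not depend on $C_0$. For small $\delta_0$ and large $A$ we obtain
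\[
\lambda^{-1}\mathcal LV\ge\tfrac12c_1\vartheta+n_0\partial_u^2V-o(1)n_0/\Omega_0 .
\]
The right side is at least $3/C_0$ when $\vartheta\le\vartheta_0$, and at least $\frac12c_1\vartheta_0-O(1/C_0)$ otherwise. So $\mathcal LV\gtrsim\lambda$ for a large fixed $C_0$.

The range of $V$ has length $O(\log A)$, so Dynkin's formula bounds the mean stopping distance by $O(\lambda^{-1}\log A)$. Markov's inequality finishes the proof, since by (\ref{tail}) the additional stopping has negligible probability before $z_0$.\epf

For $|r_0-A|\le A^{2/3}$ we introduce the ring densities
\[
g_y(x)=\int_0^{2\pi}\frac{d\varphi}{2\pi^2y}\exp\Big(-\frac{|x-r_0e^{i\varphi}|^2}{y}\Big),\qquad G_y(x,x')=g_y(x)g_y(x').
\]
They satisfy $\partial_yg_y=\partial\bar\partial g_y$. Differentiation under the integral gives
\begin{equation}\label{ring}
|\nabla^jg_y(x)|\lesssim A^{-1}y^{-(j+1)/2}e^{-(|x|-r_0)^2/4y},\qquad 0<y\le L+1 .
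\end{equation}
For a fixed $R\ge1$ write $G=G_{R^2/\lambda}$. We also regard $G$ as a probability distribution of the variables
\[
\theta,\qquad v=(I-r_0^2)/\lambda,\qquad v'=(I'-r_0^2)/\lambda .
\]
Under $G$ the angle $\theta$ is uniform and independent of $(v,v')$. By (\ref{ring}), the distributions of $(v,v')$ are tight and have uniformly bounded densities. Fix a compact set $\mathcal K\subset\{\sin\theta\ne0\}$ with $G(\mathcal K)\ge0.9$ for all large $A$.

\begin{lemma}\label{Lmin}
Start the pair with $|\psi'|=r_0$ and $\Omega=\delta_0^2$. For large $A$, the distribution of $(\theta,v,v')$ at distance $1/\lambda$ dominates $c_2G|_{\mathcal K}$, where $c_2>0$ does not depend on $A$ or on the starting point.
\end{lemma}
\pf Write $B=cB'+\sqrt{1-c^2}B''$ with $B''$ independent of $B'$, and rotate the increments of both by $-\arg\psi'$. In the rescaled distance $\lambda z$, the triple $(\theta,v,v')$ then solves a closed stochastic equation. As $A\to\infty$, its vector fields converge with all derivatives on compact sets to those of the generator
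\[
V_0+2V_1^2+2V_2^2,\qquad V_0=(v-v')\partial_\theta,\quad V_1=\cos\theta\,\partial_v+\partial_{v'},\quad V_2=\sin\theta\,\partial_v .
\]
Take any sequence $A\to\infty$ with convergent starting points. The limiting equation has Lipschitz coefficients, so the distributions converge weakly.

Where $\sin\theta\ne0$, the fields $V_1,V_2,[V_2,V_0]$ span the tangent space. By H\"ormander's theorem \cite{Hormander,Kohn}, solutions of the Fokker--Planck equations are smooth there, and their interior $C^1$ norms are bounded by a constant times their mass. The constant depends only on the domains, finitely many derivatives of the coefficients, and a lower bound for the spanning determinant. It is thus uniform along our sequence, and the densities converge uniformly on $\mathcal K$. The starting points lie in a compact set and $G$ has bounded density. It therefore suffices to prove that the limiting density at rescaled distance $1$ is positive on $\mathcal K$.

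The support theorem \cite{SV} says that an open set has positive probability if it can be reached with controls in place of the noises. From our starting points the drift immediately enters $\{\sin\theta\ne0\}$. In that region the controls can change $(v,v')$ arbitrarily in a short distance. We can set $v-v'$, let the drift carry $\theta$ to a desired value with nonzero sine, and then adjust $(v,v')$ again. So every nonempty open set is reachable at every positive distance.

In particular, the density at distance $1/2$ is bounded below on some ball $\mathcal B$. The diffusion dual to the limit with respect to Lebesgue measure has $-V_0$ in place of $V_0$. The density at distance $1$ at a given point is therefore at least a constant times the probability that the dual diffusion, started at this point, lies in $\mathcal B$ at distance $1/2$. That probability is lower semicontinuous in the point, and it is positive on $\{\sin\theta\ne0\}$ by the same control argument.\epf

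\begin{lemma}\label{Lring}
Suppose that $q\le h$ on $[0,z]$ and that $\Lambda_z$ contains the $A^{-1/4}$-neighborhood of $r_0$. Then $|\int f_zG|\le(C/R+o(1))h(z)$ uniformly in $z$ and $r_0$, with $C$ independent of $R$.
\end{lemma}
\pf The adjoint generator is $\mathcal L^*=-\mathcal A+\mathcal D$. Put
\[
H=\bar\partial g_y(x)\,\partial'g_y(x'),\qquad b=\frac D{D^2+\lambda^2},\qquad K_y=2cb\,\IM H .
\]
We have $(\partial_y-\mathcal L^*)G_y=-2c\,\RE H$ and $\mathcal AH=iDH$. Consequently
\[
E_y:=(\partial_y-\mathcal L^*)(G_y+K_y)=-\frac{2c\,\RE H}{1+u^2}+(\partial_y-\mathcal D)K_y .
\]

By (\ref{ring}), $|\nabla^jH|$ is at most $y^{-1-j/2}$ times a function of bounded integral, under which $u$ has density $O((\lambda y)^{-1/2})$. A derivative in $y$ costs as much as two spatial derivatives. Moduli exceeding $2A$ give negligible contributions, and elsewhere
\[
|b|\le\lambda^{-1}(1+u^2)^{-1/2},\qquad|\nabla b|\lesssim\lambda^{-1/2},\qquad|\mathcal Db|\lesssim(1+u^2)^{-3/2}.
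\]
For $\lambda y\ge1$ it follows that
\begin{align*}
\|K_y\|_1&\lesssim(\lambda y)^{-3/2}\log(2+\lambda y),\\
\|E_y\|_1&\lesssim y^{-1}(\lambda y)^{-1/2}+\lambda^{-1/2}y^{-3/2}+\lambda^{-1}y^{-2}\lesssim\lambda(\lambda y)^{-3/2}.
\end{align*}

The function $f$ has at most quadratic growth and solves the backward equation $\partial_zf=\mathcal Lf$ in the sense of distributions. Test it against the Schwartz function $G_y+K_y$, with $y=y(z')=R^2/\lambda+z-z'$. Since $f_0=x\bar x'$ has zero integral against $G_y$,
\[
\int f_zG=-\int f_zK_{y(z)}+\int f_0K_{y(0)}-\int_0^zdz'\int f_{z'}E_{y(z')}.
\]
The distance from $r_0$ to the complement of $\Lambda_{z'}$ is at least $A^{-1/4}+\sqrt A(z-z')$. By (\ref{ring}), we may therefore bound $|f_{z'}|$ by $h(z')$ with a negligible error.

The first contribution is $O(h(z)/R)$. The second is $O(h(z)/R)$ if $\lambda z\le\log^2A$, and is $O(A^2(\lambda z)^{-3/2}\log A)=o(h(z))$ otherwise. For the third, split the integral according to whether $\log^2A+\lambda z'$ exceeds $\frac12(\log^2A+\lambda z)$. This gives
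\[
\lambda\int_0^z\big(R^2+\lambda(z-z')\big)^{-3/2}h(z')\,dz'\lesssim\Big(\frac1R+\frac1{\log A}\Big)h(z),
\]
and the lemma follows.\epf

\noindent\emph{Proof of (\ref{near}).} Fix $R$ so that $C/R\le0.2$ in Lemma \ref{Lring}. This fixes $c_2$. Put $z_1=z_0+1/\lambda$. For $z\le z_1$ we have $q(z)\le(1+o(1))A^2\le h(z)$.

Now let $z>z_1$ and suppose that $q\le h$ on $[0,z-1/\lambda]$. Start both processes at $r\in\Lambda_z$ and put $\tau_1=\min(\tau,z_0)+1/\lambda$. The strong Markov property gives
\[
f_z(r,r)=\big\langle f_{z-\tau_1}\big(\psi(\tau_1),\psi'(\tau_1)\big)\big\rangle .
\]
Outside an event of negligible probability, both moduli stay within $A^{-1/4}$ of $r$ up to $z_1$. The set $\Lambda_{z-\tau_1}$ contains a neighborhood of $r$ of radius $\sqrt A/\lambda\asymp A^{-1/6}$. Hence the integrand is bounded in modulus by $h(z-z_1)$ outside that event, and Lemma \ref{Lring} applies with $r_0=|\psi'(\tau)|$ when $\tau\le z_0$.

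In the latter case, condition on the past up to $\tau$. By Lemma \ref{Lmin}, the distribution at $\tau_1$ is $c_2G|_{\mathcal K}$ plus a measure of mass at most $1-0.9c_2$. Lemma \ref{Lring} and $G(\mathcal K)\ge0.9$ give $|\int_{\mathcal K}f_{z-\tau_1}G|\le0.4\,h(z-z_1)$. Since $\Pr\{\tau\le z_0\}\ge1/2$, we conclude that
\[
q(z)\le(1-c_2/4)\,h(z-z_1)+\text{negligible}\le h(z).
\]
The last inequality holds for large $A$ because $\lambda z_1=o(\log^2A)$. Induction in steps of $1/\lambda$ proves (\ref{near}), and with it Proposition \ref{P1}.\epf

%===================================
\section{Output signal filtering}\label{SecFil}

\subsection{Sloping parts of the envelope}
Since $1-|\rho(t)|\gtrsim\min(t^2,1)$, Proposition \ref{P1} gives, for every input,
\begin{equation}\label{corr}
|\langle\psi(L,t)\bar\psi(L,t')\rangle|\lesssim a^2\,\mathbf 1_{\{|t-t'|\le a^{-2}\}}+\frac{a\log^6a}{\big(1+\big||X(t)|-|X(t')|\big|\big)^3},
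\end{equation}
where $a=\max(|X(t)|,|X(t')|,3)$. Suppose that on an interval $J$ of bounded length $|X|\lesssim A$, with $A\ge3$, and that $|X|$ is monotone with derivative of magnitude $\asymp A|\pi_0(t)|$, where $\pi_0$ is a polynomial of bounded degree. The mean of $|\pi_0|$ over any interval is comparable to its maximum there. Hence $\big||X(t)|-|X(t')|\big|\gtrsim A|\pi_0(t)||t-t'|$ on $J$, and integration of (\ref{corr}) yields
\begin{equation}\label{slope}
\Big\langle\Big|\int_J\psi(L,t)\,dt\Big|^2\Big\rangle\lesssim1+\log^6A\int_J\min\big(A,|\pi_0(t)|^{-1}\big)\,dt .
\end{equation}

We return to the input (\ref{input}). Let $\Pi$ be the projection on the detector band and $\|\cdot\|$ the $L^2$ norm on the frame. Define
\[
F_k=\int_{J_k}\psi(L,t)\,dt,\qquad\mu=\sum_{k=1}^NF_k\,\delta_{t_k},
\]
where $\delta_{t_k}$ is the unit mass at $t_k$. The next lemma says that the detector sees essentially this train of spikes.

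\begin{lemma}\label{Lspike}
$\big\langle\|\Pi(\psi(L,\cdot)-\mu)\|^2\big\rangle\lesssim N\log^{10}A$.
\end{lemma}
\pf For $y\in J_k$, let $F_k(y)$ be the integral of $\psi(L,t)$ from $y$ to the end of $J_k$ lying on the same side of $t_k$ as $y$. Split this interval at the critical point of $p$, if it contains one. By (\ref{pshape}), estimate (\ref{slope}) applies for $y>t_k$ with $\pi_0(t)=(t-t_k)^3(t-e_k)$, and similarly for $y<t_k$. Together with the trivial bound $O(A)$, it gives
\[
\langle|F_k(y)|^2\rangle^{1/2}\lesssim\min\big(A,\ |y-t_k|^{-1}\log^4A\big).
\]
By Minkowski's inequality, $\zeta_k=\int_{J_k}|F_k(y)|\,dy$ satisfies $\langle\zeta_k^2\rangle\lesssim\log^{10}A$.

For a trigonometric polynomial $g$ in the detector band, integration by parts gives
\[
\Big|\int_{J_k}\big(\bar g(t)-\bar g(t_k)\big)\psi(L,t)\,dt\Big|\le\zeta_k\sup_{J_k}|g'|.
\]
Also $\sum_k\sup_{J_k}|g'|^2\lesssim\|g'\|^2+\|g''\|^2\lesssim\|g\|^2$. Duality now gives $\|\Pi(\psi-\mu)\|^2\lesssim\sum_k\zeta_k^2$.\epf

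\subsection{Noise bursts at the flat points}
The spikes are large because of the noise added on a very short final part of the fiber. The mechanism is the conversion of amplitude noise into phase noise \cite{GM}.

\begin{lemma}\label{Lburst}
$\Pr\{|F_k|\le A^{1/4-2\varepsilon}\}\to0$ as $A\to\infty$, uniformly in $k$, $N$ and the data.
\end{lemma}
\pf Put $\ell=A^{-1-\varepsilon}$, $s=L-z$ and $m=\psi e^{isI}$. It\^o's formula gives
\[
dm=(1+isI)e^{isI}dB+is\,m^2e^{-isI}d\bar B+(2is-s^2I)\,m\,dz .
\]
An asterisk will mark values at $z=L-\ell$. For $0\le s\le\ell$ we have $I-I_*=O(A\ell^{1/2})$ and $m-m_*=O(A^2\ell^{3/2})$ in every fixed moment norm. Drop the drift and the term $e^{isI}dB$, and freeze $I$ and $m$ at their starred values. The resulting root mean square error is $O(A^3\ell^3+\ell^{1/2})=O(1)$. Thus $F_k=\int_{J_k}m_*\,dt+\Gamma+O(1)$ in mean square, where
\[
\Gamma=i\int_{J_k}dt\int_{L-\ell}^Ls\big[I_*e^{isI_*}dB(z,t)+m_*^2e^{-isI_*}d\bar B(z,t)\big].
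\]
Given the noise up to $L-\ell$, the variable $\Gamma$ is a centered Gaussian vector in the plane. The coefficient of $dB$ does not involve the phase of the field, and this lets us bound its variance from below.

Choose a smooth $\varphi\ge0$ with compact support in $(0,1)$ and $\int\varphi^2=1$. Put
\[
\Xi=\ell^{-1/2}\int_{L-\ell}^L\varphi(s/\ell)e^{isA^2}dB(z,t_k),\qquad\Phi(y)=\int_0^1s\,\varphi(s)e^{isy}ds .
\]
Then $\Xi$ has unit variance and $\Phi$ is a Schwartz function. The conditional mean of $\Gamma\bar\Xi$ is
\begin{equation}\label{cov}
i\ell^{3/2}\int_{J_k}\rho(t-t_k)\,I_*(t)\,\Phi\big(\ell(I_*(t)-A^2)\big)\,dt .
\end{equation}

Let $\tau_*=(\ell A^2)^{-1/4}$, which tends to zero. First replace $I_*$ by $|X|^2$ and substitute $t=t_k+\tau_*y$. By (\ref{pshape}) and dominated convergence, the integral in (\ref{cov}) becomes
\[
A^2\tau_*\Big(|p'(t_k)|^{-1}\int_{\mathbb R}\Phi(y^4)\,dy+o(1)\Big),
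\]
uniformly in the data. The last integral is nonzero, since $\int_{\mathbb R}e^{isy^4}dy$ is a positive constant times $e^{i\pi/8}s^{-1/4}$.

To estimate the error of this replacement, note that $\Theta=\ell(I_*-|X|^2)$ is $O(A^{-\varepsilon})$ in every fixed moment norm, and that
\[
|\Phi(y+\Theta)-\Phi(y)|\lesssim|\Theta|(1+|\Theta|)/(1+|y|).
\]
The mean absolute error is therefore at most a constant times
\[
A^{2-\varepsilon}\int_{J_k}\big(1+p(t)^4/\tau_*^4\big)^{-1}dt\lesssim A^{2-\varepsilon}\tau_* .
\]

Hence, with probability $1-o(1)$, the modulus of (\ref{cov}) is $\gtrsim\ell^{3/2}A^2\tau_*=A^{1/4-5\varepsilon/4}$. By the Cauchy--Schwarz inequality, $\RE\Gamma$ or $\IM\Gamma$ then has a conditional standard deviation at least of this order. So $\Gamma$ falls in any given disc of radius $2A^{1/4-2\varepsilon}$ with conditional probability $O(A^{-3\varepsilon/4})$. The $O(1)$ error in $F_k$ is handled by Chebyshev's inequality.\epf

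%===================================
\section{Input signal recovery: location of the bursts}\label{SecRec}

Regard the output (\ref{det}) as a trigonometric polynomial $Y$. The thermal noise has mean energy $O(N)$, so Lemma \ref{Lspike} gives
\[
\langle\|Y-\Pi\mu\|^2\rangle\lesssim N\log^{10}A .
\]
The receiver chooses $\tilde t_k\in[k-\delta,k+\delta]$ and $\widetilde F_k\in\mathbb C$ so that $\tilde\mu=\sum_k\widetilde F_k\delta_{\tilde t_k}$ minimizes $\|Y-\Pi\tilde\mu\|$ to within $1$. A countable dense set of candidates makes this choice measurable. Then
\[
\|\Pi(\mu-\tilde\mu)\|\le2\|Y-\Pi\mu\|+1 .
\]

To separate the slots we use functions vanishing at the unwanted spikes, as in the annihilating filter method \cite{VMB}. Let $\tilde p$ be the function of Sec.~\ref{SecIn} built from the points $\tilde t_k$. Let $U_k$ be the $N$-periodization of
\[
\tilde p(t)\,\frac{p(t)}{t-t_k}\,\chi(t-k).
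\]
This function is entire of exponential type at most $\pi(2+3\varepsilon)$ and is $O((1+|t-k|)^{-2})$ on the real line. By the Paley--Wiener theorem and Poisson summation, $U_k$ lies in the detector band. The Gram matrix of the $U_k$ has bounded absolute row sums, so $\sum_k|\int_TU_kg\,dt|^2\lesssim\|g\|^2$ for every $g$.

The function $U_k$ vanishes at all the points $\tilde t_j$, and at the points $t_j$ with $j\ne k$. By (\ref{pshape}),
\[
\Big|\int_TU_k\,\Pi(\mu-\tilde\mu)\,dt\Big|=|F_k\,\tilde p(t_k)\,p'(t_k)\,\chi(t_k-k)|\asymp|F_k|\,|t_k-\tilde t_k| .
\]
Consequently $N^{-1}\sum_k\langle|F_k|^2|t_k-\tilde t_k|^2\rangle\lesssim\log^{10}A$. Lemma \ref{Lburst} and Markov's inequality give
\begin{equation}\label{error}
\frac1N\sum_{k=1}^N\Pr\big\{|t_k-\tilde t_k|>A^{-1/4+3\varepsilon}\big\}\le o(1)+O(A^{-2\varepsilon}\log^{10}A)=o(1),
\end{equation}
uniformly in $N$ and the data. No independence of the noise in different slots has been used.

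%===================================
\section{Mutual information and channel capacity}\label{SecInf}

\noindent\emph{Lower bound in Theorem \ref{T1}.} Divide $[k-\delta,k+\delta]$ into $n_A=\lfloor2\delta A^{1/4-3\varepsilon}\rfloor$ equal cells. The cells containing the points $t_k$ are independent and uniformly distributed. The estimate $\tilde t_k$ identifies a list of at most three cells. The probability $P_k$ that this list misses $t_k$ is $o(1)$ on average over $k$, by (\ref{error}). Fano's inequality bounds the conditional entropy of the $k$th cell by $\log6+P_k\log n_A$. By data processing,
\[
\mathcal I(X;Y)\ge\sum_{k=1}^N\big[(1-P_k)\log n_A-\log6\big]\ge N\Big(\frac18-\frac{3\varepsilon}2-o(1)\Big)\log P .
\]
By (\ref{slot}), $N/T$ tends to $\min(W,W_a)/(4\pi(1+2\varepsilon))$. We let $T\to\infty$, then $P\to\infty$, and finally $\varepsilon\to0$.\epf

\noindent\emph{Upper bound in Theorem \ref{T1}.} The detector has $n=W_aT/2\pi+O(1)$ outputs. The Gaussian maximum entropy bound gives
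\begin{equation}\label{gauss}
\mathcal I(X;Y)\le n\log\Big(1+\frac{\langle\|\Pi\psi\|^2\rangle}{nN_0}\Big).
\end{equation}
The frequency response of averaging over a window of duration $\tau_a=2\pi/W_a$ has modulus at least $2/\pi$ in the detector band. Taking the windows modulo $T$, we get
\begin{equation}\label{avg}
\|\Pi\psi\|^2\lesssim\int_Tdy\,\Big|\int_y^{y+\tau_a}\psi(L,t)\,dt\Big|^2 .
\end{equation}
Insert (\ref{corr}) and order the two times so that $a=a(t):=\max(|X(t)|,3)$. This gives
\[
\langle\|\Pi\psi\|^2\rangle\lesssim\Big\langle\int_Ta(t)\log^6a(t)\,dt\Big\rangle\lesssim T\sqrt P\log^6P .
\]
The last step is Jensen's inequality, since the integrand is comparable to an increasing concave function of $|X|^2$. Now apply (\ref{gauss}).\epf

\noindent\emph{Proof of Theorem \ref{T2}.} If $|C_k|\ge3$, estimate (\ref{slope}) applies to every subinterval of either half of the $k$th slot, with $A=|C_k|$ and $\pi_0(t)=t-kT_0$. Its right side is $O(\log^7|C_k|)$. If $|C_k|<3$, the left side is $O(1)$. Each window in (\ref{avg}) is a union of a bounded number of such subintervals. Therefore
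\[
\langle\|\Pi\psi\|^2\rangle\lesssim\sum_k\big\langle\log^7(3+|C_k|)\big\rangle\lesssim T\log^7P,
\]
again by Jensen's inequality. Substitution in (\ref{gauss}) proves the theorem.\epf

%===================================
\section{Concluding remarks}

For the zero-dispersion stochastic NLSE with fixed input, noise and detector bandwidths, the capacity is of order $\log P$. The detector collects a vanishing fraction of the launched power, and the nonoverlapping Gaussian pulses of Theorem \ref{T2} yield at most $O(\log\log P)$. The logarithmic rate comes from using signal--noise mixing as the carrier: the input envelope determines where the amplified noise appears.

We have not determined the exact pre-logarithmic factor, and the proofs do not cover nonzero dispersion or in-line filtering. The theorems are asymptotic statements about the model (\ref{nlse})--(\ref{det}), in which losses are compensated at all frequencies. They give no estimate of the power at which the growth sets in.

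\end{document}
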